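# Counting Binary Contingency Tables in Near-Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0/1 matrices of size $n\times m$ with given row and column sums, in which an arbitrary set of entries may be required to be zero. For all margins and all patterns of zeros, our randomized algorithm estimates the number of such matrices within a factor $1\pm\varepsilon$ using $\widetilde O((n+m)^3\varepsilon^{-2})$ operations on real numbers. It draws a nearly uniform matrix using $\widetilde O((n+m)^3)$ operations. For $n\times n$ matrices, the algorithm of Bezáková, Bhatnagar and Vigoda has worst-case time $\widetilde O(n^{11})$, and reduction to the recent permanent algorithm of Chen, Guo, Vigoda and Yang gives $\widetilde O(n^6)$. The main ingredient is a variance inequality for Eulerian orientations, proved by eliminating vertices in a random order. It shows that a suitably weighted Markov chain has relaxation time $\widetilde O((n+m)^2)$, whatever the margins are.

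## 1 Introduction

Exact tests for presence–absence data compare an observed 0/1 matrix with a random one having the same row and column sums. Such matrices are called binary contingency tables, and often some of their entries are forced to be zero. In graph terms, the input is a bipartite graph $G$ with parts $\{u_1,\dots,u_n\}$ and $\{v_1,\dots,v_m\}$, together with integers $r(i)$ and $c(j)$. The task is to count or sample the subgraphs in which $u_i$ has degree $r(i)$ and $v_j$ has degree $c(j)$.

We want guarantees for every $G$ and every degree sequence. (For restricted margins there are special methods, such as importance sampling [4].) Bezáková, Bhatnagar and Vigoda [3] gave an annealing algorithm with running time $\widetilde O((nm)^2D^3d_{\max}\varepsilon^{-2})$, where $D=\sum_i r(i)$ and $d_{\max}$ is the largest prescribed degree. For square tables this can be $\widetilde O(n^{11}\varepsilon^{-2})$.

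The problem also reduces to a permanent of order $O(|E(G)|)$ [15]. Following Chen, Vigoda and Yang [8], Chen, Guo, Vigoda and Yang [6] showed how to approximate a permanent of order $\ell$ in time $\widetilde O(\ell^3\varepsilon^{-2})$. The resulting bound $\widetilde O(|E(G)|^3\varepsilon^{-2})$, which is $\widetilde O(n^6\varepsilon^{-2})$ for square tables, is the best published worst-case bound that we know of.

Two other recent results bear on the problem. For complete $G$, Fu, Qin and Wang [12] proved the rapid mixing of the swap chain conjectured in [16], with relaxation time $O(n^4)$ and mixing time $O(n^6)$ for square tables. The algorithm of Chen and Liu [7] for common bases of two matroids handles every $G$, in time $\widetilde O(|E(G)|^{13}\varepsilon^{-2})$.

We show that large degrees cost nothing beyond logarithmic factors. As in [3, 15], we use a Markov chain that moves a degree defect through the graph. It is analyzed by pairing up, at each vertex, the edges on which two solutions differ [3, 9]. The usual argument charges a trail for the sum of the resistances of its edges. We observe that when a random pairing joins two trails at a vertex of large degree, the charge is essentially the *larger* of their two resistances. Eliminating vertices in a suitable random order turns this observation into a near-quadratic relaxation time. The procedure is reminiscent of randomized Gaussian elimination for Laplacians [17].

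Several other ingredients come from earlier work. From [6] we take the use of one weight per vertex measured against a fixed anchor, the local normalization of transition rates, and a non-adaptive product estimator. Comparing defective with perfect solutions by switching a single trail comes from [6, 8]. We start annealing at the maximum entropy distribution [2, 13] and tighten soft constraints, a combination related to [7]. To reuse samples while learning weights, we add noise, as in adaptive data analysis [10].

Running times count operations on real numbers at unit cost, including $\exp$, $\ln$, and uniform or normal random draws.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be any simple bipartite graph with $N=n+m$ vertices, let $r,c$ be any degree sequence, and let $0<\varepsilon,\eta<1$. With probability at least $1-\eta$, the number of subgraphs of $G$ with degrees $r,c$ can be estimated within a factor $1\pm\varepsilon$ in time*
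$$O\big(N^3\varepsilon^{-2}\log^C(N/\varepsilon)\log(2/\eta)\big).$$
*If such subgraphs exist, one can be sampled within total variation distance $\varepsilon$ of uniform in time $O(N^3\log^C(N/\varepsilon))$. The same bounds hold for orientations with prescribed out-degrees of any simple graph on $N$ vertices.*

The last sentence covers Eulerian orientations of simple graphs and tournaments with given scores. Up to logarithms, Theorem 1 improves on the reduction to [6] by a factor $(|E(G)|/N)^3$. When $G$ has $O(N)$ edges, or all prescribed degrees are 1, it only matches [6].

Section 2 sets up the annealing. Section 3 proves the inequality for Eulerian orientations, and Section 4 applies it to the Markov chain. Section 5 shows how to learn the weights of the chain. Section 6 gives the estimator and the sampler, and Section 7 proves Theorem 1. The lemmas of Section 2 are proved in Section 8.

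## 2 Preliminaries

### 2.1 Definitions

Direct the edges of a subgraph from the $u_i$ to the $v_j$, and direct all other edges of $G$ the opposite way. This identifies the required subgraphs with the orientations having out-degree $r(i)$ at $u_i$ and $\deg(v_j)-c(j)$ at $v_j$. We therefore treat only orientations, and the letters $n,m,r,c$ are free from now on.

Let $G=(V,E)$ be a simple graph with $N\ge2$ vertices, and let $d\in\mathbb Z^V$. Write $\operatorname{out}(x)$ for the out-degree vector of an orientation $x$, and $1_v$ for the unit vector at $v$. Put $\mathcal P=\{x:\operatorname{out}(x)=d\}$. The orientation $x^B$ is obtained from $x$ by reversing the edges in $B$.

Let $L=\lceil C\ln(N/\varepsilon)\rceil$ for a large constant $C$, and let $q$ be the least power of 4 with $q\ge NL$. The notation $\widetilde O$ hides powers of $L$. The letter $C$ denotes absolute constants that may change from one use to the next.

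**Lemma 2.** *In time $\widetilde O(N^3)$ we can decide whether $\mathcal P$ is empty. If it is not, we can find a member of $\mathcal P$ and a distribution $w$ that orients the edges independently, has full support, gives all members of $\mathcal P$ the same known probability $w_0$, and satisfies $w(\mathcal P)\ge e^{-q}$.*

Assume from now on that $\mathcal P\ne\emptyset$. Then $\operatorname{def}(x)=\frac12\|\operatorname{out}(x)-d\|_1$ is an integer.

### 2.2 Outline of the Algorithm

For $\beta\ge0$, integers $k$, and vectors $\mathbf k\in\mathbb Z^V$, put
$$\psi_\beta(k)=\tfrac12\min\{\beta,2\}\,k^2+\tfrac12\max\{\beta-2,0\}\,|k|,\qquad \Psi_\beta(\mathbf k)=\sum_v\psi_\beta(k_v).$$
For a target vector $d'$, let $Z_\beta(d')=\sum_xw(x)e^{-\Psi_\beta(\operatorname{out}(x)-d')}$. We abbreviate $Z_\beta=Z_\beta(d)$ and $\Psi_\beta(x)=\Psi_\beta(\operatorname{out}(x)-d)$, and we set $\pi_\beta(x)=w(x)e^{-\Psi_\beta(x)}/Z_\beta$.

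Since $Z_\beta\ge e^{-q}$,
$$\mathbf E_{\pi_\beta}e^{\Psi_\beta}\le e^q,\qquad \mathbf E_{\pi_\beta}\Psi_\beta\le q,\qquad \pi_\beta(\Psi_\beta\ge2q)\le e^{-q}.\tag{1}$$
For integer $k$ we have $k^2\ge|k|$, so $\psi_\beta(k)$ is concave in $\beta$. Hence
$$\Psi_\beta(x)\ge\beta\operatorname{def}(x),\qquad 0\le\Psi_{\beta+\delta}-\Psi_\beta\le(\delta/\beta)\Psi_\beta\quad(\delta\ge0).\tag{2}$$

Thus $Z_0=1$ and $\pi_{2q}(\mathcal P)\ge1-e^{-q}$, and it suffices to estimate $Z_{2q}$. The algorithm first raises $\beta$ to $2q$ while learning the weights of a Markov chain. It then repeats the annealing $O(\varepsilon^{-2})$ times with these weights fixed.

### 2.3 Ideal Weights

Let $x_e\in\{0,1\}$ record the direction of the edge $e$. The *ideal weights* at $\beta$ are
$$y_v^*=\frac{Z_\beta}{Z_\beta(d+1_v)},\qquad g_v^*=1+\sum_{e\ni v}\operatorname{Var}_{\pi_\beta}(x_e).$$
The first balances the possible positions of a defect. The second is an effective degree. Let $\theta^*(\beta)\in\mathbb R^{2N}$ be the vector of their logarithms.

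A vector $\theta=(\ln y_v,\ln g_v)_v$ is *rough at $\beta$* if $\|\theta-\theta^*(\beta)\|_\infty\le C_0$. The absolute constant $C_0$ is fixed in Section 5 and depends only on the next lemma.

**Lemma 3.** *The derivative of each coordinate of $\theta^*(\beta)$ is $O(1+\min\{N,\sqrt{q/\beta}\})$ for $0<\beta<2$, and $O(1)$ for $\beta>2$.*

### 2.4 Tools for the Analysis

Soft constraints can be represented by exact constraints in a larger graph. Let $G^+$ be $G$ with a new vertex $o$, joined to each $v\in V$ by $2M$ parallel *auxiliary* edges. When the two directions of each edge carry weights, the weight of an orientation is the product over its edges.

**Lemma 4.** *Let $\beta>0$ and $M\ge N$. The directions of the auxiliary edges can be given positive weights with the following property. For each $v$ and $|k|\le N$, the orientations of the auxiliary edges at $v$ in which exactly $M-k$ leave $v$ have total weight $(1-\epsilon_k)e^{-\psi_\beta(k)}$, where $0\le\epsilon_k\le Ne^{-\beta(M-N)}$.*

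So a soft target $d'_v$ becomes the exact target $d'_v+M$, with an error that vanishes as $M\to\infty$. The graph $G^+$ is used only in proofs.

The next lemma follows from the theory of stable polynomials [5].

**Lemma 5.** *Give positive weights to the edge directions of a loopless multigraph. Let $Z(\rho)$ be the total weight of the orientations with out-degree vector $\rho$, and let $\mu_\rho$ be their weighted distribution when $Z(\rho)>0$. Let $S_v$ be the set of edges leaving $v$.*

*(a) Under $\mu_\rho$, the events $e\in S_v$ are pairwise non-positively correlated. For each set $B$, the size $|S_v\cap B|$ is distributed as a sum of independent Bernoulli variables.*

*(b) If $u\neq v$ and both $\mu_\rho$ and $\mu_{\rho+1_v-1_u}$ exist, they can be coupled so that $S_v$ gains one edge and loses none.*

*(c) For all vertices $s,t,u$, we have $Z(\rho+1_s-1_t)\,Z(\rho+1_t-1_u)\le Z(\rho)\,Z(\rho+1_s-1_u)$.*

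We also use Hoeffding's inequality for reversible chains [18]. If the second eigenvalue is at most $1/2$, then the fraction of a stationary trajectory of length $m$ that lies in a given set deviates from its mean by $a$ or more with probability at most $2e^{-2a^2m/3}$.

## 3 Eulerian Orientations

Let $H$ be a loopless multigraph with at most $n$ vertices, where $n\ge2$, and with a distinguished vertex $o$. Assume that $H-o$ is simple and that every vertex other than $o$ has degree at most $n$. Put $\gamma_v=\lfloor\deg(v)/2\rfloor$, and let $\mathcal O(\rho)$ be the set of orientations with out-degree vector $\rho$.

The *resistance* $r_e$ of an edge is the least degree of an endpoint other than $o$. For a real function $f$ on the orientations of $H$, define the energy
$$\mathcal E_\rho=\sum_e\frac1{r_e}\sum_\omega(\nabla_ef(\omega))^2.$$
Here $\omega$ ranges over the orientations of $H-e$ with out-degree vector $\rho$, and $\nabla_ef(\omega)$ is the difference of $f$ on the two extensions of $\omega$.

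**Theorem 6.** *(a) If all degrees are even, and $\bar I$ denotes the reversal of $I$, then*
$$\sum_{I\in\mathcal O(\gamma)}(f(I)-f(\bar I))^2\le\sum_{I\in\mathcal O(\gamma)}f(I)^2+C\ln^4n\,\Big(n\,\mathcal E_{\gamma-1_o}+\sum_{t\ne o}\mathcal E_{\gamma-1_t}\Big).$$

*(b) If exactly two vertices $s,t$ have odd degree, then*
$$\sum_{I\in\mathcal O(\gamma+1_s)}f(I)^2\le4\sum_{I\in\mathcal O(\gamma+1_t)}f(I)^2+Cn\ln^3n\;\mathcal E_\gamma.$$

*Proof.* Let $\tau=C\ln n$ with $C$ large. Give $o$ and the odd vertices the *rank* $X_v=n$. Give every other vertex the rank $X_v=\min\{n,1/U_v\}$, where the $U_v$ are independent and uniform on $(0,1)$.

The *key* of $v\ne o$ is $K_v=\max\{X_v,\deg(v)/\tau\}$, and $K_o=n$. Call $v$ *heavy* if $K_v>X_v$, and *light* otherwise. We eliminate the even vertices in increasing order of key, breaking ties in a fixed way with $o$ last.

We maintain a partition of the edges into trails, called *strands*. Each strand has a *base* $b$, a *surplus* $a$, and resistance $r=a+b$. Initially every edge is an active strand, with $b=r_e$ and $a=0$.

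To eliminate $v$, first *retire* the active strands with both ends at $v$. An even number $2k$ of other active strands end at $v$. Pair them up and join each pair. The new strand receives

- $b=(1+1/k)\max\{b_1,b_2\}$ and $a=a_1+a_2$, if $v$ is heavy;
- $b=\max\{b_1,b_2\}$ and $a=a_1+a_2+\max\{b_1,b_2\}/k$, if $v$ is light.

The resistance is the same in both cases.

A *history* is a sequence of such pairings. Its weight is the product of the numbers $1/k!$. An orientation *respects* a history if it directs every strand, active or retired, as a trail. An orientation that is balanced at the even vertices respects exactly $k!$ pairings at each step. So the weights form a probability distribution on the histories that it respects.

The energy of an active strand $P$ is
$$\mathcal E_\rho(P)=\frac1{r_P}\sum_{\{J,J^P\}}(f(J)-f(J^P))^2.$$
The sum is over unordered pairs in which $J$ respects the current history and has out-degree vector $\rho+1_u$, where $u$ is the vertex at which $P$ starts in $J$. Initially these energies add up to $\mathcal E_\rho$.

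We need two claims, which are proved in Section 3.1.

**Claim 7.** *Suppose $v$ is about to be eliminated and $\rho_v=\deg(v)/2$. Sum the total active energy after the elimination over all pairings, with weight $1/k!$ each. The result is at most the total active energy before the elimination, less the energy of the strands retired at $v$.*

**Claim 8.** *Fix an orientation $I$ that is balanced at the even vertices. With probability at least $1-1/(4n)$ over the ranks and the histories respected by $I$, the following hold.*

*(i) Every strand retired at a vertex $v$ has resistance at most $C\tau^3K_v$. Every strand still active at the end has resistance at most $C\tau^3n$.*

*(ii) Every heavy $v$ has a usable edge. An edge directed from $t$ to $v$ is called usable if $X_t\ge2K_v$ and, in the case $t=o$, at least half of the edges entering $v$ come from $o$.*

We prove (b) first. At the end, the active strands are closed trails at $s$ or $t$, together with an odd number $2k+1$ of trails between $s$ and $t$. In an orientation $I\in\mathcal O(\gamma+1_s)$ that respects the history, $k+1$ of the latter leave $s$. Reverse one of these at random. Every $I'\in\mathcal O(\gamma+1_t)$ that respects the history arises with total probability 1.

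So if the history satisfies (i), then
$$\sum_If(I)^2\le2\sum_{I'}f(I')^2+2C\tau^3n\sum_P\mathcal E_\gamma(P).$$
Sum this over such histories with their weights, and average over the ranks. By Claim 8, each $I$ is counted with weight at least $1/2$. By Claim 7, the energies sum to at most $\mathcal E_\gamma$. This gives (b).

For (a) we use Enflo's inequality [11] in block form. For a function $F$ on a cube $\{\pm1\}^A$ and a partition of $A$ into blocks $B$,
$$\sum_z(F(z)-F(-z))^2\le\sum_B\sum_z(F(z)-F(z^B))^2,\tag{3}$$
where $z^B$ has the signs in $B$ changed. This follows from the Fourier expansion, because a set of odd size meets some block in a set of odd size.

In case (a) all strands are eventually retired, and the orientations that respect a complete history form a cube. Let $B_v$ be the set of strands retired at $v$. By (3), the left side of (a) is at most
$$\mathbf E_X\sum_v\sum_h\operatorname{weight}(h)\sum_{I}(f(I)-f(I^{B_v}))^2,$$
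where $h$ ranges over the histories just before $v$ is eliminated, and $I\in\mathcal O(\gamma)$ respects $h$.

Call a term *bad* if a strand of $B_v$ violates (i), or if $v$ is heavy and has no usable edge. Reversing strands of $B_v$ changes neither badness nor the set of usable edges. So by Claim 8 the bad terms contribute at most $n\cdot4\cdot\frac1{4n}\sum_If(I)^2$. It remains to bound the other terms for fixed ranks.

Suppose $v$ is light. Apply (3) to the individual strands of $B_v$, and then apply Claim 7 to the earlier vertices. The contribution of $v$ is at most $2C\tau^3X_v\mathcal E_{\gamma-1_v}$.

Suppose $v$ is heavy, and write $B=B_v$. Choose a usable edge $e$ uniformly at random, and let $t$ be its source. Then $(f(I)-f(I^B))^2$ is at most three times
$$(f(I)-f(I^e))^2+(f(I^B)-f((I^B)^e))^2+(f(I^e)-f((I^e)^B))^2.$$
We have $r_e\le\deg(v)\le\tau X_t$. Summed over all heavy $v$, each of the first two terms therefore contributes at most $\tau\sum_tX_t\mathcal E_{\gamma-1_t}$.

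For the third term, apply (3) to the strands of $B$. The orientation $I^e$ has out-degree vector $(\gamma-1_t)+1_v$, so the resulting differences occur in the energies $\mathcal E_{\gamma-1_t}(P)$ with $P\in B$.

For given $h$ and $t$, an orientation arises as $I^e$ with total probability at most 4. Indeed, if $t\ne o$ then $e$ is unique. If $t=o$, there are at most $\deg(v)/2+1$ candidates for $e$, each chosen with probability at most $4/\deg(v)$. Since $t$ is eliminated after $v$, Claim 7 bounds the sum of the third terms over all heavy $v$ by $8C\tau^3\sum_tX_t\mathcal E_{\gamma-1_t}$.

Finally, $X_o=n$, and $\mathbf EX_t\le1+\ln n$ for $t\ne o$. This gives (a). □

### 3.1 Proofs of Claims 7 and 8

*Proof of Claim 7.* If a strand has no end at $v$, every orientation in its energy is balanced at $v$ and respects $k!$ pairings. Its weighted energy is therefore unchanged.

Now consider a pair of orientations in the energy of a new strand $P_iP_j$. Between them lies the orientation $J$ in which both $P_i$ and $P_j$ leave $v$. It has out-degree vector $\rho+1_v$.

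Conversely, fix a $J$ with this out-degree vector that respects the old history. Of the $2k$ strands, $k+1$ leave $v$; call them $P_0,\dots,P_k$. Each pair $i<j$ extends to $(k-1)!$ pairings whose other pairs $J$ respects. Put $\delta_i=f(J^{P_i})-f(J)$. Each term in the old energy of the $2k$ strands equals $\delta_i^2/r_i$ for exactly one $(J,i)$. So it suffices to prove
$$\frac1k\sum_{i<j}\frac{(\delta_i-\delta_j)^2}{(1+1/k)\max\{b_i,b_j\}+a_i+a_j}\le\sum_i\frac{\delta_i^2}{a_i+b_i}.\tag{4}$$

Write $\delta_i=\alpha_i+\xi_i$, where $\alpha_i=a_i\delta_i/r_i$ and $\xi_i=b_i\delta_i/r_i$. The right side of (4) equals $\sum_i(\alpha_i^2/a_i+\xi_i^2/b_i)$, with the convention $0/0=0$. By Cauchy–Schwarz, the left side is at most
$$\sum_i\frac{\alpha_i^2}{a_i}+\frac1{k+1}\sum_{i<j}(\xi_i-\xi_j)^2\min\{1/b_i,1/b_j\}.$$
For every index set $A$ we have $\sum_{i<j\in A}(\xi_i-\xi_j)^2\le(k+1)\sum_{i\in A}\xi_i^2$. Take $A=\{i:1/b_i>\lambda\}$ and integrate over $\lambda>0$. This bounds the second term by $\sum_i\xi_i^2/b_i$, which proves (4). □

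*Proof of Claim 8.* We exclude polynomially many events, each of probability $e^{-\Omega(\tau)}$.

*Neighbors.* Let $v\neq o$ be an even vertex with $\deg(v)>\tau$. The other end of each edge at $v$ has rank at least $2\deg(v)/\tau$ with probability at least $\tau/(2\deg(v))$. These events are independent, because $H-o$ is simple and $X_o$ is fixed. By Chernoff's bound, we may assume that at least $\tau/8$ entering edges and $\tau/8$ leaving edges have this property.

If fewer than half of the entering edges come from $o$, we may also assume that one of the others has the property. This gives (ii).

*Bases.* Fix ranks as above, and fix an edge $e$. Let $\Pi$ be the product of the factors $1+1/k$ over the joins at heavy vertices that the strand containing $e$ has undergone. If this strand has ends $u,u'$, put $Y=\Pi^{\tau/16}/(K_uK_{u'})$.

A join never lowers the key of an end. In a join at a heavy vertex $v$, the partner is uniform among $k$ strands. At least $\tau/8$ of these are single edges to vertices with key at least $2K_v$. So the expectation of $Y$ is multiplied by at most
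$$(1+1/k)^{\tau/16}\big(1-\tau/(16k)\big)\le1.$$
Thus $Y$ is a supermartingale. It starts at no more than 1, and all keys are at most $n$. Hence $\Pr(\Pi>3)\le n^23^{-\tau/16}$, and we may assume $\Pi\le3$ for all $e$.

When $v$ is eliminated, every edge of a strand ending at $v$ has an endpoint with key at most $K_v$. Its resistance is therefore at most $\tau K_v$, and the strand has base at most $3\tau K_v$. Also, no base ever exceeds $3n$.

*Surpluses.* The $k$ joins at a light vertex $u$ now create a total surplus of at most $3\tau X_u$. So the surplus of a strand is at most $3\tau\sum_uX_u$, summed over its distinct interior vertices.

To bound this sum, generate the history as follows. Independently of the ranks, choose at each even vertex $v$ a uniform bijection $\sigma_v$ from the entering edges to the leaving edges. These bijections split $H$ into directed trails. There are at most $n^4$ *segments*, that is, runs of consecutive edges on these trails.

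When $v$ is eliminated, find the partner of an entering strand by applying $\sigma_v$. If this leads into a strand retired at $v$, pass along that strand and apply $\sigma_v$ again, repeating as needed. By symmetry the resulting pairing is uniform given the past. By induction, each strand is contained in the segment with the same first and last edges. All interior vertices of that segment have been eliminated by the time the strand is formed.

Fix the bijections, a segment with interior vertex set $S$, and a power of two $\lambda\in[1,2n]$. If $|S|>\tau\lambda$, the probability that all ranks in $S$ are at most $\lambda$ is at most $(1-1/\lambda)^{|S|}\le e^{-\tau}$. If $|S|\le\tau\lambda$, then $\sum_{u\in S}\min\{X_u,\lambda\}$ has mean $O(\tau^2\lambda)$. By Chernoff's bound it is $O(\tau^2\lambda)$ except with probability $e^{-\tau}$.

So we may assume that whenever all interior ranks of a segment are at most $\lambda$, they sum to $O(\tau^2\lambda)$. Take $\lambda\in[K_v,2K_v)$ for strands retired at $v$, and $\lambda\in[n,2n)$ for strands active at the end. This proves (i). □

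## 4 The Markov Chain

Fix $\beta\ge1/(2N)$ and a rough vector $\theta$. A state is a triple $(x,s,t)$, consisting of an orientation $x$ of $G$, a *head* $s\in V\cup\{o\}$ and a *tail* $t\in V\cup\{o\}$. All triples $(x,s,s)$ are identified with a single *closed* state $x$. Put
$$W(x,s,t)=w(x)\exp\big(-\Psi_\beta(\operatorname{out}(x)-d-1_s+1_t)\big)\,y_s/y_t,$$
where $y_o=1$ and the coordinate $o$ is ignored. There are two kinds of moves, and both keep the tail fixed.

1. If $e$ is directed from $u$ to $v$ in $x$, an *edge move* joins $(x,u,t)$ and $(x^e,v,t)$. Its rate is $\kappa_e=\min\{1,1/g_u+1/g_v\}$.
2. For $v\in V$, a *root move* joins $(x,v,t)$ and $(x,o,t)$. Its rate is 1.

Let $m_o=N$, and let $m_t=1$ for $t\in V$. A move between states $a$ and $b$, with tail $t$ and rate $\kappa$, has conductance $c(a,b)=m_t\kappa\min\{W(a),W(b)\}$. Put $c(a)=\sum_bc(a,b)$ and
$$\nu(a)=\begin{cases}4N^2W(a)&\text{if $a$ is closed},\\ m_tW(a)+2c(a)&\text{otherwise, where $t$ is the tail of $a$}.\end{cases}$$
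The chain moves from $a$ to $b$ with probability $c(a,b)/\nu(a)$, and otherwise stays at $a$. For closed $a$ we have $c(a)\le(|E|+N+N^2)W(a)\le\nu(a)/2$. So the chain is lazy, and it is reversible with respect to $\nu$.

The weight ratio of an edge move depends only on the edge and its direction. The weight ratio of a root move depends on one coordinate of $\operatorname{out}(x)-d-1_s+1_t$, and a move changes at most one coordinate of this vector. Storing the rates in binary trees therefore gives $O(\log N)$ time per step, after $O(N^2)$ setup.

Let $\phi_o$ be the indicator of the closed states. For $v\in V$, let $\phi_v(a)=NW(a)/\nu(a)$ on states $a=(x,v,o)$, and let $\phi_v=0$ elsewhere. At stationarity,
$$\mathbf E\phi_v/\mathbf E\phi_o=y_v/(4Ny_v^*).\tag{5}$$

**Theorem 9.** *Let $\beta\ge1/(2N)$ and let $\theta$ be rough at $\beta$. Then the closed states have stationary probability $\Omega(1)$, and the relaxation time is $\widetilde O(N^2)$. For each $v\in V\cup\{o\}$, the average of $\phi_v$ over $T$ stationary steps has variance $\widetilde O(N^2/T)(\mathbf E\phi_v)^2$.*

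### 4.1 Bounding the Relaxation Time

Write $Z=Z_\beta$ and $Z_{st}=\sum_xW(x,s,t)$. Roughness gives $Z_{so}=\Theta(Z)$ for all $s$. Let $\alpha_e\le1$ be the ratio of the smaller weight to the larger weight in a move along $e$.

For a function $f$ on states, let $Q_{st}(f)=\sum_xW(x,s,t)f(x,s,t)^2$. Let $\mathcal D_t$ be the sum of $\kappa\min\{W(a),W(b)\}(f(a)-f(b))^2$ over the moves with tail $t$, and put $\mathcal D=\sum_tm_t\mathcal D_t$.

**Lemma 10.** *Under the assumptions of Theorem 9:*

*(i) $Z_{st}=O(Z)$ for all $s,t$;*

*(ii) $\sum_e\kappa_e\alpha_e=O(N)$;*

*(iii) after a suitable constant is subtracted from $f$, we have $Q_{st}(f)\le\widetilde O(1)(\mathcal D+N\mathcal D_t)$ for all $s,t$.*

*Proof of Theorem 9.* Designate one end $b$ of each move. For an edge move take the heavier end, and for a root move take the end whose head is in $V$. For the other end $a$,
$$f(a)^2+f(b)^2\le2(f(a)-f(b))^2+3f(b)^2.$$
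Put $\lambda_o=1$ and $\lambda_v=1+\sum_{e\ni v}\kappa_e\alpha_e$. Summing over the moves gives
$$\sum_a\nu(a)f(a)^2\le4\mathcal D+4N^2Q_{oo}(f)+7\sum_{s,t}\lambda_sm_tQ_{st}(f).\tag{6}$$
Here $\sum_s\lambda_s=O(N)$ by (ii), and $\sum_tm_t=2N$.

Taking $f=1$ and using (i) shows that $\nu$ has total mass $\Theta(N^2Z)$. So the closed states have probability $\Omega(1)$, and the Dirichlet form of the chain is $\operatorname{Dir}(f)=\Theta(\mathcal D/(N^2Z))$.

For $f$ normalized as in (iii), the right side of (6) is $\widetilde O(N^2)\mathcal D$. Hence $\mathbf Ef^2\le\widetilde O(N^2)\operatorname{Dir}(f)$, which bounds the relaxation time.

The ratio $\operatorname{Cov}(\phi_v,f)/\mathbf E\phi_v$ is the $W$-weighted mean of $f$ on the states $(x,v,o)$, minus $\mathbf Ef$. Since $N\mathcal D_o\le\mathcal D$, its square is at most
$$2Q_{vo}(f)/Z_{vo}+2\mathbf Ef^2\le\widetilde O(N^2)\operatorname{Dir}(f).$$
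For a lazy reversible chain, the spectral decomposition bounds the variance of a $T$-step average of $\phi$ by $\frac2T\sup_f\operatorname{Cov}(\phi,f)^2/\operatorname{Dir}(f)$. The last assertion follows. □

**Corollary 11.** *Under the same assumptions, we can simulate a $\pi_\beta$-reversible chain $R$ on orientations whose nontrivial eigenvalues lie in $[0,e^{-L}]$. Started from $\pi_\beta$, its first $b$ steps take time $\widetilde O(bN^2)$ except with probability $e^{-b}$.*

*Proof.* Take a power of the chain, with exponent $\widetilde O(N^2)$, whose nontrivial eigenvalues lie in $[0,e^{-L}]$. Let $R$ be this power observed only at its visits to closed states. Passing to an induced chain does not decrease the spectral gap [19, Chapter 13].

The induced chain is also positive semidefinite. If the power has blocks $P_{11},P_{12},P_{21},P_{22}$, with the closed states first, then $R=P_{11}+P_{12}(I-P_{22})^{-1}P_{21}$. The time bound is Hoeffding's inequality, since the closed states have probability $\Omega(1)$. □

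### 4.2 Proof of Lemma 10

Take $M=\lceil N+6N\ln N\rceil$ in Lemma 4, so that $\epsilon_k\le N^{-2}$. Weight the edges of $G$ by $w$, and multiply the weight of every edge of $G^+$ leaving $u$ by $y_u$. Denote the resulting weight by $w_e^+(u)$, and the weight of an orientation by $w^+$.

Let $d^+$ equal $d+M$ on $V$ and $MN$ at $o$. An orientation of $G^+$ has *class* $(s,t)$ if its out-degree vector is $d^++1_s-1_t$. Every class is nonempty.

After scaling by a common constant, the orientations of class $(s,t)$ that restrict to $x$ have total weight between $(1-1/N)W(x,s,t)$ and $W(x,s,t)$. Such a perturbation changes $Z_{st}$, $Q_{st}$, $\mathcal D_t$ and $g_v^*$ by bounded factors, and it does not change $\alpha_e$. We may therefore take $W$ to be exactly this total weight.

*(i)* Lemma 5(c) gives $Z_{st}Z_{to}\le ZZ_{so}$, and $Z_{to}$ and $Z_{so}$ are both $\Theta(Z)$.

*(ii)* Let $p_e(u)$ be the probability that $e$ leaves $u$ in the closed class, and let $p'_e(u)$ be this probability in class $(u,o)$. By Lemma 5(b), the differences $p'_e(u)-p_e(u)$ are nonnegative, and for each $u$ they sum to at most 1.

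Write $e=uv\in E$ with $p_e(u)\le1/2$. Then $p_e(u)\le2\operatorname{Var}(x_e)$ and $p'_e(v)\ge1/2$. Reversing $e$ shows that
$$\alpha_e\le\frac{w_e^+(u)}{w_e^+(v)}=\frac{p'_e(u)Z_{uo}}{p'_e(v)Z_{vo}}=O(p'_e(u)).$$
Hence $\sum_e\kappa_e\alpha_e=O\big(N+\sum_{e=uv}\operatorname{Var}(x_e)(1/g_u+1/g_v)\big)=O(N)$.

*(iii)* We first show that a random orientation differs from any fixed one on many edges. Fix an orientation $J$ of $G^+$ and a vertex $v\in V$. Draw $J'$ from any class $(s,t)$, and let $Y_v$ be the number of edges at $v$ on which $J$ and $J'$ differ.

For the closed class, $\mathbf EY_v\ge g_v^*-1$. Passing through class $(s,v)$ with two uses of Lemma 5(b) gives $\mathbf EY_v\ge g_v^*-3$ in general. Split $Y_v$ in two according to the direction of the edges in $J$. By Lemma 5(a), each part is a sum $Y$ of independent Bernoulli variables. For such a sum, $\mathbf E\frac1{1+Y}=\int_0^1\mathbf Ez^Ydz\le1/\mathbf EY$. Applying this to the part with the larger mean gives
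$$\mathbf E\frac1{1+Y_v}=O(1/g_v).\tag{7}$$

Normalize $f$ to have mean zero on the closed states. View it as a function on the orientations of $G^+$, equal to zero outside the classes.

Consider pairs $(I,F)$ with $I$ of class $(s,t)$ and $F$ closed. Group them by the graph $H$ of edges on which they differ, together with their common orientation of the other edges. The product $w^+(I)w^+(F)$ is constant on each group. Apply Theorem 6 to each group with $n=N+2M+1$, using part (a) if $s=t$ and part (b) otherwise. Multiplying by the constant and summing gives
$$2ZQ_{oo}\le ZQ_{oo}+\widetilde O(1)\sum_tm_tA_{tt},\qquad ZQ_{st}\le4Z_{st}Q_{oo}+\widetilde O(N)A_{st}\quad(s\ne t),$$
where
$$A_{st}=\sum_{e=uv}\ \sum_{\omega,\omega'}w^+(\omega)\,w^+(\omega')\,w_e^+(u)\,w_e^+(v)\,\frac{(\nabla_ef(\omega))^2}{r_e}.$$
Here $\omega$ and $\omega'$ orient $G^+-e$, with out-degree vectors $d^+-1_t$ and $d^++1_s-1_u-1_v$ respectively. The resistance $r_e$ is taken in the graph formed by $e$ and the edges on which $\omega$ and $\omega'$ differ. In view of (i), it remains to show that $A_{st}=O(Z\mathcal D_t)$.

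Let $e=uv\in E$ with $w_e^+(u)\ge w_e^+(v)$. Extend $\omega'$ by directing $e$ away from $u$. This gives an orientation of class $(s,v)$. Comparing it with either extension of $\omega$, we have
$$1/r_e\le\min\{1,\ 2/(1+Y_u)+2/(1+Y_v)\}.$$
By (7) and (i), the coefficient of $(\nabla_ef(\omega))^2$ is $O(\kappa_eZ)\,w^+(\omega)w_e^+(v)$. Summing over the auxiliary edges of $\omega$ gives $O(\kappa_eZ)\min\{W(a),W(b)\}$ for the corresponding edge move between $a$ and $b$.

The auxiliary edges $e=vo$ correspond to root moves, between $a=(x,v,t)$ and $b=(x,o,t)$. Direct $e$ away from $v$ in $\omega$, and away from $o$ in $\omega'$. We obtain an orientation $J$ counted by $W(a)$ and an orientation $J'$ of class $(s,v)$. A given pair $(J,J')$ arises from at most $Y_v=r_e$ edges $e$. So the coefficient of $(f(a)-f(b))^2$ is at most $W(a)Z_{sv}$. Using the opposite directions bounds it by $W(b)Z_{so}$. By (i), it is $O(Z)\min\{W(a),W(b)\}$. □

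## 5 Learning the Ideal Weights by Annealing

Let $\beta_0$ be the power of two in $(1/(2N),1/N]$. For $B=\beta_0,2\beta_0,\dots,q$, divide $[B,2B]$ into $\Lambda=\max\{B,\sqrt q\}$ equal steps, and put $\Gamma=q/\Lambda$. Note that $1\le\Gamma\le\Lambda$. This defines a sequence $\beta_0<\beta_1<\cdots$ ending at $2q$. We write $\pi_i=\pi_{\beta_i}$.

By Lemma 3, $\theta^*$ varies by $O(1)$ in the maximum norm within each step, and also on $[0,\beta_0]$. Choose $C_0$ so that every vector within distance 3 of $\theta^*(\beta_i)$ is rough throughout $[\beta_i,\beta_{i+1}]$, and so that $\theta^*(0)$ is rough throughout $[\beta_0,\beta_1]$.

For $\beta\le\beta_0$ no weights are needed. Reversing an edge changes the conditional log-odds of an adjacent edge by $\beta$, and so changes its conditional probability by at most $\beta/4$. Each edge has fewer than $2N$ neighbors. Path coupling then shows that single-edge Glauber dynamics mixes from any start in $\widetilde O(N^2)$ steps.

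### 5.1 Bootstrapping

Call an integer $j$ *central* for a distribution if each of the events $\operatorname{def}\le j$ and $\operatorname{def}\ge j$ has probability at least $1/4$. The central integers form an interval.

**Lemma 12.** *There is a procedure, called a trial, that takes an orientation $x$ and a vector $\theta$ rough at $\beta_{i+1}$, and runs in time $\widetilde O(\Gamma N^2)$. It outputs estimates of the $2N$ coordinates of $\theta^*(\beta_{i+1})$, and an integer. Call an estimate correct if its error is at most $\Gamma^{-1/2}$, and call the integer correct if it is central for $\pi_{i+1}$. If $\theta$ is fixed and $x\sim\pi_i$, each output is correct with probability at least $1-10^{-4}$.*

*Proof.* By (2),
$$\pi_i(x)\le e^{2\Gamma}\pi_{i+1}(x)\quad\text{whenever }\Psi_{\beta_i}(x)\le2q.\tag{8}$$
By (1), this condition fails with probability at most $e^{-q}$. So after $\Gamma$ steps of $R$ at $\beta_{i+1}$, we may treat the state as having law $\pi_{i+1}$, at a negligible cost in probability.

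Take $T=C\Gamma$ further steps. Output the empirical median of $\operatorname{def}$. By Hoeffding's inequality, it is central with the required probability.

Fix $v$. Let $p_e$ be the probability that $e$ leaves $v$, and let $\hat p_e$ be the empirical frequency. The estimate $1+\sum_{e\ni v}\hat p_e(1-\hat p_e)$ differs from $g_v^*$ by
$$\sum_{e\ni v}(1-2p_e)(\hat p_e-p_e)-\sum_{e\ni v}(\hat p_e-p_e)^2.$$
The second sum has mean $O(g_v^*/T)$.

In $G^+$, the indicators of leaving $v$ have a fixed sum and non-positive correlations. Their covariance matrix is therefore at most twice its diagonal, in the semidefinite order. Letting $M\to\infty$ gives the same bound for the edges of $G$. So the first sum has variance $O(g_v^*/T)$, and the relative error is $O(T^{-1/2})$ with the required probability.

Finally, run the chain of Section 4 for $\widetilde O(\Gamma N^2)$ steps and estimate $y_v^*$ from (5). The starting law is at most a constant times the stationary law. So Theorem 9 and Chebyshev's inequality give the required accuracy.

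We stop the trial, with arbitrary outputs, if it exceeds its time bound. By (8) and Corollary 11, this has negligible probability. □

### 5.2 Warm Starts

Lemma 12 needs a starting point that is independent of $\theta$. But $\theta$ is computed from earlier samples, and a bound on the relaxation time does not remove this dependence quickly enough. In [6], fresh starting points come from a separate sampler for matchings. Here we limit the dependence by adding noise to $\theta$. We then draw starting points from a pool that is too large for the remaining dependence to matter.

The algorithm keeps a vector $\theta_i$, a list of orientations called the *pool*, and a threshold $j$. A member of the pool is *eligible* if $\operatorname{def}\le j$. Let $m=C\Lambda L$ with $C$ large.

Initially $\theta_0=\theta^*(0)$, which is explicit, and $j=\infty$. The first pool consists of $m$ independent Glauber samples at $\beta_0$. Phase $i$ is as follows.

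1. Run $O(L)$ trials with $\theta_i$, from independent uniformly chosen eligible members. Take the median of each output, obtaining a vector $\hat\theta$ and an integer $j'$.
2. If $\beta_{i+1}\le\sqrt q$, or $\beta_{i+1}$ is a power of two, or $j'<j$, rebuild the pool. To do so, run $R$ with parameters $\beta_{i+1},\theta_i$ for $2m$ steps from the first eligible member. Keep the last $m$ states, and set $j=j'$.
3. Obtain $\theta_{i+1}$ by adding independent centered normal variables of variance $1/L$ to the coordinates of $\hat\theta$.

**Lemma 13.** *With probability at least $1-\varepsilon/100$, all medians are correct, each $\theta_i$ is rough throughout $[\beta_i,\beta_{i+1}]$, and each rebuilding takes time $\widetilde O(\Lambda N^2)$.*

*Proof.* Imagine that phase $i$ always generates a new pool $\mathcal S_{i+1}$, whether or not the algorithm adopts it. In each phase we discard events of total probability $q^{O(1)}e^{-L}$, enlarging the probability space when needed. All laws below are restricted to the outcomes not yet discarded. We maintain two properties, together with the correctness of all earlier medians.

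- **(A)** For each $c\le i$, the law of $\mathcal S_c$ is at most a mixture of laws of stationary trajectories of $\pi_c$-reversible chains with second eigenvalue at most $1/2$.
- **(B)** Given everything that precedes its noise, the law of $\theta_i$ is at most $e^{O(\Lambda L)}\mu_i$. Here $\mu_i$ is a fixed probability measure on vectors rough throughout $[\beta_i,\beta_{i+1}]$.

The constant in (B) does not depend on the constant in $m$. Both properties hold for $i=0$, once the error of the Glauber samples is discarded.

*The current pool.* Call a pair $(c,j)$ *admissible* if $\beta_i/2\le\beta_c\le\beta_i$, $\pi_c(\operatorname{def}\le j)\ge1/4$, and $\pi_c(x)\le4\pi_i(x)$ whenever $\operatorname{def}(x)\le j$. There are $q^{O(1)}$ pairs to consider.

The index $c$ of the current pool and the current threshold $j$ form an admissible pair. Only the last condition needs proof, and only when $c<i$. In that case $\beta_c\ge\sqrt q\ge2$. Also $\pi_i(\operatorname{def}\ge j)\ge1/4$, because the previous phase did not rebuild. With $\delta=\beta_i-\beta_c$,
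$$\frac{\pi_c(x)}{\pi_i(x)}=\frac{e^{\delta\operatorname{def}(x)}}{\mathbf E_{\pi_i}e^{\delta\operatorname{def}}}\le\frac{e^{\delta j}}{e^{\delta j}/4}=4.$$

*The medians.* Fix an admissible pair, a rough $\theta$, and one of the outputs. Call $x$ *poor* if $\operatorname{def}(x)\le j$ and a trial from $x$ gets this output wrong with probability above $1/10$. By Lemma 12, the poor orientations have $\pi_i$-measure at most $10^{-3}$. Hence they have $\pi_c$-measure at most $1/250$.

By (A) and Hoeffding's inequality, except with probability $e^{-\Omega(m)}$, at least $1/5$ of $\mathcal S_c$ has $\operatorname{def}\le j$ and at most $1/100$ of it is poor. The pool $\mathcal S_c$ was generated before the noise in $\theta_i$. So by (B), the same holds for the random vector $\theta_i$ except with probability $e^{O(\Lambda L)-\Omega(m)}\le e^{-L}$.

Take a union bound over pairs and outputs. Each trial now errs on a given output with probability at most $1/20+1/10$. So each median is correct except with probability $e^{-L}$.

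*The new pool.* Let $z$ be the first eligible member of the current pool. Summing (A) over admissible pairs and over positions shows that the law of $z$ is at most $q^{O(1)}\pi_i$. Discard the event $\Psi_{\beta_i}(z)>2q$. By (8) and (B), the joint law of $(z,\theta_i)$ is at most $e^{O(\Lambda L)}\,\pi_{i+1}\otimes\mu_i$.

Corollary 11 now gives the time bound. It also shows that after $m$ steps, the joint law of the state and $\theta_i$ is within $e^{-L}$, in $L^1$, of the product of $\pi_{i+1}$ and the law of $\theta_i$. After we discard an event of that probability, the joint law is at most this product. This proves (A) for $\mathcal S_{i+1}$.

*The noise.* Since the medians are correct, $L\|\hat\theta-\theta^*(\beta_{i+1})\|_2^2\le2NL/\Gamma\le2\Lambda$. Compare the normal law of $\theta_{i+1}$ with the normal law of the same variance centered at $\theta^*(\beta_{i+1})$. At the sampled point, the logarithm of their density ratio is normal, with mean at most $\Lambda$ and variance at most $2\Lambda$.

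Discard the events that this logarithm exceeds $3\Lambda L$ or that a noise coordinate exceeds 2 in absolute value. Then (B) holds, with $\mu_{i+1}$ the second normal law conditioned to lie within distance 3 of its center.

There are $q^{O(1)}$ phases, so the total discarded probability is at most $\varepsilon/100$. □

### 5.3 Total Cost of the Phases

Consider one interval $[B,2B]$. Its $\Lambda$ phases spend $\widetilde O(\Lambda\Gamma N^2)=\widetilde O(N^3)$ time on trials.

If $B<\sqrt q$, the pool is rebuilt $\sqrt q$ times, at a cost of $\widetilde O(\sqrt qN^2)$ each.

If $B\ge\sqrt q$, the threshold at the start of the interval is central at $\beta=B$. By (1), (2) and Markov's inequality, it is at most $4q/B$. Every rebuilding inside the interval lowers this nonnegative integer. So there are at most $4q/B+1$ rebuildings, at a cost of $\widetilde O(BN^2)$ each.

There are $O(L)$ intervals. On the event of Lemma 13, learning therefore takes time $\widetilde O(N^3)$.

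## 6 Counting and Sampling

Suppose that learning has succeeded, and use fresh randomness from now on. For every $\beta\in[0,2q]$ we have a $\pi_\beta$-reversible chain with nontrivial eigenvalues in $[0,e^{-L}]$. It is the chain $R$ when $\beta\ge\beta_0$, and a power of Glauber dynamics otherwise. We apply annealed importance sampling [20] on a finer schedule.

Let $B_*$ be the largest power of two not exceeding $N^{-3}$. Consider the interval $[0,B_*]$ and the intervals $[B,2B]$ for $B=B_*,2B_*,\dots,q$. Let $J=O(L)$ be their number, and divide each into $qJ$ equal steps. This gives $0=b_0<\dots<b_\ell=2q$ with $\ell=\widetilde O(N)$. In this section, $\pi_i$ and $R_i$ refer to $b_i$.

A *run* draws $x_0\sim w$, then draws $x_{i+1}\sim R_{i+1}(x_i,\cdot)$ for each $i<\ell$, and computes
$$Y=\prod_{i<\ell}h_i(x_i),\qquad\text{where } h_i=e^{\Psi_{b_i}-\Psi_{b_{i+1}}}\le1.$$

**Lemma 14.** *We have $\mathbf EY=Z_{2q}$ and $\mathbf EY^2=O(Z_{2q}^2)$. The law of $x_\ell$ is within total variation distance $\ell e^{-L}$ of $\pi_\ell$. A run takes time $\widetilde O(N^3)$ except with probability $O(\ell^2e^{-L})$.*

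*Proof.* Write $\pi_i(h)$ for the expectation of $h$. By (1), (2) and Jensen's inequality,
$$\pi_i(h_i)\ge e^{-1/J},\qquad \pi_i(1/h_i)\le e^{1/J}.\tag{9}$$
On $[0,B_*]$, use the bound $\Psi_\beta\le\beta N^3$ instead. Put $u_i=h_i/\pi_i(h_i)=\pi_{i+1}/\pi_i$, so that $u_i\le e$.

By induction, the law of $x_i$ weighted by $\prod_{k<i}u_k(x_k)$ is $\pi_i$. This gives the mean of $Y$.

Let $f_i\pi_i$ be the law of $x_i$ weighted by $\prod_{k<i}u_k(x_k)^2$, and put $a_i=\pi_i(f_i)$. Then $f_0=1$, $f_{i+1}=R_{i+1}(u_if_i)$, and $a_\ell=\mathbf EY^2/Z_{2q}^2$. Suppose that $\|f_i-a_i\|_{L^2(\pi_i)}\le\zeta a_i$, where $\zeta=20e^{-L}$. Then
$$|a_{i+1}/a_i-\pi_i(u_i^2)|\le e^2\zeta,\qquad\|f_{i+1}-a_{i+1}\|_{L^2(\pi_{i+1})}\le2e^{3/2}e^{-L}a_i\le\zeta a_{i+1}.$$
Hence $a_\ell\le2\prod_i\pi_i(u_i^2)$.

Within one of the $J$ intervals, all the $h_i$ are the same function $h$, and $\pi_i(u_i^2)=\pi_{i+1}(h)/\pi_i(h)$. The product over the interval telescopes, and by (9) it is at most $e^{1/J}$. Thus $a_\ell\le2e$.

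By (9), the density $\pi_i/\pi_{i+1}$ has squared norm at most $e$ in $L^2(\pi_{i+1})$. So $\pi_iR_{i+1}$ is within total variation distance $e^{-L}$ of $\pi_{i+1}$, and these errors add up over the steps.

The same norm bound, with Cauchy–Schwarz and Corollary 11 for $b=2L$, shows that a step from $\pi_i$ takes time $\widetilde O(N^2)$ except with probability $O(e^{-L})$. The time bound follows. □

## 7 Proof of Theorem 1

By Section 2.1 it suffices to treat orientations. Apply Lemma 2, and return 0 if $\mathcal P$ is empty. Otherwise learn the weights as in Section 5. These stages take time $\widetilde O(N^3)$. If any stage exceeds its time bound or cannot proceed, we stop and count this as a failure.

To count, average $Y$ over $O(\varepsilon^{-2})$ independent runs and divide by $w_0$. We have $(1-e^{-q})Z_{2q}\le w_0|\mathcal P|\le Z_{2q}$. By Lemmas 13 and 14 and Chebyshev's inequality, the result is within a factor $1\pm\varepsilon$ of $|\mathcal P|$ with probability at least $3/4$. The time is $\widetilde O(N^3\varepsilon^{-2})$. The median of $O(\log(2/\eta))$ independent repetitions fails with probability at most $\eta$.

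To sample, perform one run. Return $x_\ell$ if it lies in $\mathcal P$. Otherwise, or after a failure, return the member of $\mathcal P$ found in Lemma 2. The distribution at $\beta=2q$ gives $\mathcal P$ probability at least $1-e^{-q}$ and is uniform on $\mathcal P$. So the total variation error is at most $\varepsilon/100+O(\ell^2e^{-L})+e^{-q}\le\varepsilon$. □

## 8 Remaining Proofs

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Products of nonzero linear forms with nonnegative coefficients are stable. Differentiating, identifying variables, and substituting real values each give a stable polynomial or zero [5]. Hence so does extracting the coefficient of a power of one variable.

*Proof of Lemma 5.* Let $w_e(a)$ be the weight of $e$ when it leaves $a$. Start with the stable polynomial $\prod_{e=ab}(w_e(a)z_a+w_e(b)z_b)$.

For (a) and (b), replace $z_v$ by a separate variable in each factor. Extracting the coefficient of $z_a^{\rho_a}$ for every $a\ne v$ shows that $S_v$ has a stable generating polynomial. That is, its law is strongly Rayleigh, which implies non-positive correlations [5]. The generating polynomial of $|S_v\cap B|$ is a specialization of this polynomial, so it has only real roots. This proves (a).

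For (b), set $z_u=1$ instead of extracting a coefficient in $z_u$. We obtain a strongly Rayleigh measure. Conditioning it on the sizes $\rho_v$ and $\rho_v+1$ gives the two laws of $S_v$. By [5, Theorem 4.19], the conditionings of a strongly Rayleigh measure on two consecutive sizes of positive probability are stochastically ordered. This gives the coupling.

For (c), we may assume that the left side is positive and that $t\notin\{s,u\}$. Extract the coefficients given by $\rho$ outside $\{s,t,u\}$, and set $z_t=1$. If $s=u$, the claim is the log-concavity of the coefficients of a real-rooted polynomial.

Otherwise apply $\partial_s^{\rho_s}\partial_u^{\rho_u-1}$ to obtain a stable polynomial $F$ with $F(0)>0$. At $z_u=0$, the function $\partial_uF/F$ has non-positive imaginary part when $z_s$ is in the upper half-plane. So its derivative at $z_s=0$ is non-positive. This says that $F\,\partial_s\partial_uF\le\partial_sF\,\partial_uF$ at the origin, which is (c) once the factorials cancel. □

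*Proof of Lemma 4.* We need a polynomial of degree $2M$ that has the required coefficients and factors into linear terms with positive coefficients. Each factor then gives the two weights of one edge.

For $\beta\ge2$, take $\sum_{|k|\le M}e^{-\psi_\beta(k)}z^{M-k}$. Its coefficients satisfy $a_k^2\ge e^2a_{k-1}a_{k+1}$. By Hutchinson's theorem [14], positive coefficients with $a_k^2\ge4a_{k-1}a_{k+1}$ force all roots to be real.

For $\beta<2$, put $p=e^{-\beta}$ and use the finite Jacobi triple product
$$\prod_{j=1}^M(1+p^{j-1/2}z)(z+p^{j-1/2})=\sum_{|k|\le M}p^{k^2/2}\binom{2M}{M+k}_{\!p}z^{M-k}.$$
After dividing by the central Gaussian binomial coefficient, the coefficient of $z^{M-k}$ is $p^{k^2/2}\prod_{i=1}^{|k|}\frac{1-p^{M-i+1}}{1-p^{M+i}}$. For $|k|\le N$, the last product lies between $1-Np^{M-N}$ and 1. □

*Proof of Lemma 3.* Consider soft targets $d'$ and $d'+1_v$, on $G$ or on $G-e$. In $G^+$, raising the target at $v$ lowers the target at $o$. Apply Lemma 5(b) at $o$, and let $M\to\infty$. This couples the two deviation vectors $\mathbf k$ (out-degrees minus target) so that they differ by one unit in one coordinate.

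The derivative $\partial_\beta\Psi_\beta(\mathbf k)$ equals $\frac12\|\mathbf k\|_2^2$ for $\beta<2$, and $\frac12\|\mathbf k\|_1$ for $\beta>2$. So the derivative of $\ln(Z_\beta(d'+1_v)/Z_\beta(d'))$ has absolute value at most $\frac12+\mathbf E\|\mathbf k\|_\infty$ in the first case, and at most $\frac12$ in the second.

For $\beta<2$, (1) gives $\mathbf E\|\mathbf k\|_\infty\le\min\{N,\sqrt{2q/\beta}\}$ under $\pi_\beta$. This proves the claim for $y_v^*$.

Conditioning $\pi_\beta$ on the direction of $e=uv$ gives the model on $G-e$ with target $d-1_u$ or $d-1_v$. One of the two directions has probability at least $1/2$, so conditioning on it at most doubles $\mathbf E\|\mathbf k\|_\infty$. Couple both models to the model on $G-e$ with target $d$. This shows that the log-odds of $e$ obey the stated bound. Hence so do $\ln\operatorname{Var}(x_e)$ and $\ln g_v^*$. □

*Proof of Lemma 2.* Start from any orientation. One maximum flow computation, in time $O(N^3)$, finds a member of $\mathcal P$ or shows that there is none. Suppose that $\mathcal P\neq\emptyset$.

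For $p\in\mathbb R^V$, let $w$ direct the edge $uv$ away from $u$ with probability $e^{p_u}/(e^{p_u}+e^{p_v})$. Every member of $\mathcal P$ then has probability $e^{-\Phi(p)}$, where
$$\Phi(p)=\sum_{uv\in E}\ln(e^{p_u}+e^{p_v})-d\cdot p.$$

We first show that $|\mathcal P|\ge N^{-N}e^{\inf\Phi}$, a weak form of the bounds in [2, 13]. The number $|\mathcal P|$ is the coefficient of $z^d$ in the stable polynomial $F=\prod_{uv}(z_u+z_v)$. For positive values of the other variables, $F$ is real-rooted in $z_v$ and has at most $N$ terms. By log-concavity of its coefficients, $\inf_{z_v>0}F/z_v^{d_v}$ is at most $N$ times the coefficient of $z_v^{d_v}$. That coefficient is again stable, so the bound follows by induction on the variables.

It remains to minimize $\Phi$ within an additive error of $2N$. Write $\Phi$ as the sum of $\sum_{uv}\max\{p_u,p_v\}-d\cdot p$ and $\sum_{uv}\ln(1+e^{-|p_u-p_v|})$. Sort the coordinates of $p$, and shrink every gap larger than $\ln N$ to $\ln N$.

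The first part does not increase, because every set $S$ meets at least $\sum_{v\in S}d_v$ edges. The second part increases by at most $|E|/N\le N$. Translating $p$ does not change $\Phi$, and rounding to multiples of $1/N$ costs at most $N$ more. So it suffices to minimize $\Phi$ over the multiples of $1/N$ in $[0,N\ln N]^V$.

Now $\Phi$ is a linear function plus the sum of the increasing convex functions $\ln(1+e^{p_u-p_v})$. Ahuja, Hochbaum and Orlin [1] minimize such a sum of convex functions of coordinates and their differences over an integer box of side $U$ in time $O(N(N+|E|)\log N\log(NU))$. Here this is $\widetilde O(N^3)$. The resulting distribution has $w(\mathcal P)\ge N^{-N}e^{-2N}\ge e^{-q}$. □

## 9 Conclusions

Subgraphs of a bipartite graph with prescribed degrees can be approximately counted in time nearly cubic in the number of vertices, for every degree sequence. The dependence on the degrees disappears because of inequality (4), which makes joining two trails at a vertex of large degree almost free. We have not tried to optimize the logarithmic factors.

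Theorem 9 bounds only the relaxation time. Does the chain also mix in $\widetilde O(N^2)$ steps from a starting state that can be found efficiently? A positive answer would make the pool and the noise of Section 5.2 unnecessary.
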